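# Online Set Packing with Stochastic Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

A content-free signal that precedes the best arrival improves the random-order secretary problem by a constant factor. We show that under packing constraints the improvement can be exponential. Bidders arrive in random order, and each requests a bundle from $m$ items. Every item used by the optimum sends one signal, at a random time before its recipient arrives. Without signals, every policy has competitive ratio $\Omega(m^{1/3})$, even for unit weights. With signals, we obtain ratio $2^{O(\log^* m)}$ for unit weights and $O(\log m\log\log m)$ for arbitrary weights, regardless of the number of bidders and the bundle sizes. These guarantees hold for synchronized $\alpha$-power signals with any fixed $\alpha>0$, where we also prove a lower bound of $\Omega(\log m/\log\log m)$ for arbitrary weights. They also hold for unknown, correlated signal distributions under which signals arrive after a constant fraction of the waiting time. This covers independent $\alpha$-power signals when $\alpha$ is logarithmic in the bundle size.

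## 1 Introduction

Random arrival order is enough to select a single item with constant success probability. It is not enough when bidders need several items at once. For bundles of size at most $d$, the known policies are $O(d)$-competitive (Kesselheim et al., 2013; Marinkovic et al., 2023), and a polynomial dependence on $d$ is unavoidable. One wrong acceptance can block the entire optimum, and a random sample need not reveal which acceptances are wrong.

Recent work proposes a weak kind of advice for such decisions: a signal with no content, sent at a random time before the best arrival (Eberle & Lindermayr, 2026; Anonymous, 2026). A uniformly timed signal raises the success probability from $1/e$ to $1/2$. These papers leave richer selection constraints open. For a single choice in random order, no advice can gain more than a factor of $e$, so that problem cannot show how much timing is worth in general.

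This leads to our question: *Can timing overcome a polynomial barrier in online selection?* We give each item its own signal. The policy learns which item sent a signal and when. The signal names no bidder, bundle, or weight.

The answer is yes. Precise definitions follow in Section 1.1.

- **Unit weights.** One signal per item reduces the competitive ratio from $\Omega(m^{1/3})$ to $2^{O(\log^* m)}$. The latter grows more slowly than any fixed iterate of the logarithm.
- **Arbitrary weights.** The ratio becomes $O(\log m\log\log m)$. It is $O(\log^2 m)$ if each bidder submits polynomially many alternative bids.
- **A nearly matching lower bound.** For synchronized signals and arbitrary weights, no policy beats $\Omega(\log m/\log\log m)$.

The policies do not reconstruct the optimum. They rely on a dichotomy: either a large packing can be collected without further help, or the signals eliminate almost all misleading bids.

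### 1.1 Model and detailed results

There are $m\ge4$ items and finitely many bidders. Each bidder has at most $q$ *bids*, each consisting of a nonempty bundle $e\subseteq[m]$ and a positive weight. Bidders are *single-minded* if $q=1$. A *packing* selects at most one bid per bidder, with pairwise disjoint bundles. An adversary fixes the instance and a maximum-weight packing, of weight $\mathrm{OPT}$. The bidders of this packing are the *winners*, and $e_o$ is the bundle that winner $o$ receives.

Each bidder $v$ arrives at an independent uniform time $T_v\in[0,1]$ and reveals its bids. The policy must immediately accept one of them or reject all, while maintaining a packing. It knows $m$, $q$, and the signal parameter $b$ or $\alpha$ below. It need not know the number of bidders. It is *$\rho$-competitive* if its expected weight is at least $\mathrm{OPT}/\rho$ on every instance. Running time is unrestricted.

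Each item $r\in e_o$ signals at a time $S_r\le T_o$. Unallocated items never signal. Our positive results also allow them to signal at arbitrary times fixed in advance. We consider two models.

- **Timely signals.** Here $S_r=B_rT_o$. The multipliers $B_r\in[0,1]$ have an arbitrary unknown joint distribution and are independent of the arrival times. The signals are *$b$-timely*, for $b\in(0,1]$, if $\mathbb P[\min_{r\in e_o}B_r\ge b]\ge\frac12$ for every winner $o$. Independent multipliers uniform on $[\frac12,1]$ are one example. *Independent $\alpha$-power signals* have independent multipliers $B_r\sim\mathrm{Beta}(\alpha,1)$.
- **Synchronized $\alpha$-power signals.** Signals are sent in batches. A common clock ticks at the points of a Poisson process with intensity $\alpha\,dt/t$ on $(0,1]$, independent of the arrivals. The time $S_r$ is the last tick before $T_o$. Thus $\mathbb P[S_r\le s\mid T_o=t]=(s/t)^\alpha$.

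For a single item, both $\alpha$-power models are the continuous-time version of the signal of Eberle & Lindermayr (2026).

We write $\log$ for the binary logarithm, $\log^{(0)}m:=m$, and $\log^{(i)}m:=\max\{1,\log\log^{(i-1)}m\}$. The least $i$ with $\log^{(i)}m=1$ is $\log^*m$.

**Filtering with signals (Section 2).** Our main tool is a policy that inspects the signals $k+1$ times. Each of the first $k$ inspections shrinks the number of candidates per winner to roughly its logarithm, unless a large packing is available by other means (Theorem 1).

**Competitive ratios (Section 3).** Theorem 2 and Corollary 3 give the following bounds for fixed $b$ and $\alpha$.

| Bidders | No signals | Timely or synchronized signals |
|---|---|---|
| Single-minded, unit weights | $\Omega(m^{1/3})$ | $2^{O(\log^*m)}$ |
| Single-minded, arbitrary weights | $\Omega(m^{1/3})$ | $O(\log m\log\log m)$ |
| $q$ bids, arbitrary weights | $\Omega(m^{1/3})$ | $O(\log m\log(mq))$ |

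**Lower bounds (Section 4).** The bound without signals adapts a known construction (Proposition 4). Theorem 5 shows that, for synchronized signals, the second row is optimal up to a factor $O((\log\log m)^2)$.

**Further related work.** For downward-closed constraints on $n$ elements, polylogarithmic ratios in $n$ are possible without advice (Rubinstein, 2016; Rubinstein & Singla, 2026). In set packing, $n$ can be exponential in $m$, and our bounds do not depend on it. Appendix A gives details and credits the techniques that we use.

## 2 Filtering with signals

In this section we count accepted bids and ignore their weights.

### 2.1 Warm-up

The following outline is informal. Let $\Phi(U)$ be the number of bids that a policy can collect from an item set $U$ without signals. Call a bundle $e\subseteq U$ *free* if $\Phi(U\setminus e)=\Phi(U)$. Few bidders have a free bundle. Otherwise a policy could quickly accept one and then collect $\Phi(U)$ more.

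Suppose that $\Phi([m])$ is much smaller than the number of winners, as otherwise we are done. Let $V$ be the set of items that have not yet signaled. Over time, the winning bundles leave $V$, while $\Phi(V)$ decreases by at most $\Phi([m])$ in total. At a random time, most winning bundles inside $V$ should therefore be free. Freeness is then a test that most remaining winners pass and few other bidders do.

There are two obstacles. A bundle leaves $V$ gradually, interleaved with other bundles, so the decreases of $\Phi$ do not correspond to individual winners. Moreover, $\Phi$ must be learned from a sample without overfitting. We handle the first by an influence inequality and the second by learning $\Phi$ at successively finer resolutions.

### 2.2 The filtering policy

The policy takes a set of *eligible* bids, recognizable on arrival, integers $k,R\ge1$, and numbers $b,\kappa\in(0,1]$. It ignores all other bids. Set
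$$a:=\tfrac18(b/2)^{k+1},\qquad x_i:=\tfrac14(b/2)^{k+2-i}\quad(i\in[k+1]),\qquad p:=\frac{a}{kR}.$$
Then $a\le\frac1{32}$, $x_1=2a$, $bx_{i+1}=2x_i$, and $4x_{k+1}=b/2$. Starting from $M_0:=2^m$, define for $i\in[k]$
$$h_i:=\left\lceil\frac{48k\log M_{i-1}}{a\kappa}\right\rceil,\qquad n_i:=\frac{8h_i}{p},\qquad M_i:=q\left(2+\frac{n_i}{R}\right).\tag{1}$$

**Slots.** The policy accepts nothing before time $\frac12$. It divides $(a,2a]$ into $k$ consecutive *blocks*. Each block consists of $R$ *training slots* of length $p$, numbered $1,\dots,R$ in order of time. Directly after time $\frac12$ come $R$ *selection slots* of length $p$, numbered $R,\dots,1$ in order of time.

**Readings.** The $i$-th *window* is $[x_i,2x_i]$ for $i\le k$, and $[2x_{k+1},4x_{k+1}]$ for $i=k+1$. The policy independently draws $\theta_i$ from the $i$-th window with density $1/(\theta\ln2)$ and records
$$V_i:=\{r: r\text{ has not signaled strictly before }\theta_i\}.$$
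It makes no other use of the signals. It also draws independent uniform indices $j_1,\dots,j_k\in[R]$.

**Potentials and filters.** Let $\mathcal P_0$ be the family of all nonempty bundles. For $i=1,\dots,k$, we define functions $\Phi^i_0,\dots,\Phi^i_R$ on item sets, starting with $\Phi^i_0:=0$. A bundle $e$ is *$(i,j)$-free at $U$* if
$$e\in\mathcal P_{i-1},\qquad e\subseteq U,\qquad \Phi^i_{j-1}(U\setminus e)=\Phi^i_{j-1}(U).$$
Set $\Phi^i_j(U):=\Phi^i_{j-1}(U)+1$ if at least $2h_i$ bidders in training slot $j$ of block $i$ have an eligible bid on such a bundle. Otherwise set $\Phi^i_j(U):=\Phi^i_{j-1}(U)$. The next filter is
$$\mathcal P_i:=\{e: e\text{ is }(i,j_i)\text{-free at }V_i\}.$$

**Selection.** At time $\frac12$, the policy chooses one of $k+1$ rules uniformly at random.

- Rule $\mathcal A_i$, for $i\in[k]$, follows the $i$-th potential. Let $U_j$ be the set of items unused at the start of selection slot $j$. The slot is *active* if $\Phi^i_j(U_j)>\Phi^i_{j-1}(U_j)$. In an active slot, the rule accepts the first eligible bid that is $(i,j)$-free at $U_j$, if there is one. It accepts nothing else.
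- Rule $\mathcal A_0$ is greedy. Whenever feasible, it accepts an eligible bid whose bundle lies in $\mathcal P_k$ and is contained in $V_{k+1}$.

### 2.3 The guarantee

Suppose that $S_r=B_rT_o$. Fix the multipliers and the arrivals in $[0,a]$, so that all other bidders have independent uniform times in $(a,1]$. A winner $o$ is *good* if it arrives after $a$, its winning bid is eligible, and $\min_{r\in e_o}B_r\ge b$.

**Theorem 1.** *Suppose that at most $R$ winners have an eligible bid and that there are $K\ge\kappa R$ good winners. Then the filtering policy accepts at least $K/\rho$ bids in expectation, where*
$$\rho=O\!\left(\frac{k^2}{a}\Big(\log^{(k)}m+\log\frac{q}{a\kappa}\Big)\right).$$

*Proof sketch.* If some $\Phi^i_R([m])$ is large, then $\mathcal A_i$ collects a comparable number of bids. The threshold $h_i$ pays for a union bound over all choices this rule could make. If all potentials are small, then most training slots contain few free bids, so each filter admits few bidders. This permits a smaller threshold in the next round. Small potentials also have small total influence, so the filters retain most good winners arriving after time $\frac12$. The last reading removes candidates that meet many winning bundles, and $\mathcal A_0$ succeeds on the rest. The full proof is in Appendix B. □

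## 3 Competitive ratios

We use the interval $[0,a]$ to estimate $\mathrm{OPT}$ and choose $R$. For arbitrary weights, the eligible bids form a random weight class. The proofs are in Appendix C.

**Theorem 2.** *For $b$-timely signals, the following competitive ratios are achievable.*

1. *For unit weights and every $k\ge1$,*
$$O\Big(k^2(2/b)^{k+1}\big(\log^{(k)}m+\log q+k\log(2/b)\big)\Big).$$
*For single-minded bidders and fixed $b$, taking $k=\log^*m$ gives $2^{O(\log^*m)}$.*
2. *For single-minded bidders with arbitrary weights, $O_b(\log m\log\log m)$.*
3. *For $q$ bids per bidder and arbitrary weights, $O\big(b^{-2}\log(m/b)\log(mq/b)\big)$.*

**Corollary 3.** *For synchronized $\alpha$-power signals with any fixed $\alpha>0$, the three upper bounds in the table of Section 1.1 hold.*

*For independent $\alpha$-power signals and bundles of size at most a known $d$, they hold whenever $\alpha\ge\log(2d)$. For every $\alpha\ge1$, ratio $O(d^{2/\alpha}\log m\log(mq))$ is achievable.*

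For integer $\alpha$, an $\alpha$-power signal is the last of $\alpha$ independent uniform signals. Hence $O(\log d)$ independent uniform signals per item suffice for all bounds in the table.

## 4 Lower bounds

**Without signals.** We encode the construction of Babaioff et al. (2007) by lines over a finite field, in the spirit of Kleinberg & Weinberg (2012).

**Proposition 4.** *Without signals, every policy has ratio $\Omega(m^{1/3})$, even for single-minded bidders with unit weights.*

*Proof.* Let $z$ be a prime with $z^3\le m$ and $z=\Omega(m^{1/3})$. Use the items $[z]\times\mathbb F_z^2$. For $g\in\mathbb F_z^z$ and $i\in\mathbb F_z$, let
$$e_{g,i}:=\{(c,x,g_cx+i):c\in[z],\ x\in\mathbb F_z\}.$$
Two distinct such bundles are disjoint exactly when they have the same $g$. Independently, bidder $(g,i)$ requests $e_{g,i}$ with probability $1/z$, and all items otherwise. With probability at least $1-1/e$, some $g$ has all its $z$ bundles requested. After its first acceptance, a policy sees at most one compatible request in expectation. It therefore collects at most $2$ in expectation. □

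Choosing $z$ maximal with $z^{z+1}\le m$ gives $\Omega(\log m/\log\log m)$ with at most $m$ bidders. For unit weights, signals thus give an unbounded gain even when there are few bidders.

**With signals.** For arbitrary weights, a nearly logarithmic loss remains.

**Theorem 5.** *For synchronized $\alpha$-power signals and single-minded bidders, every policy has ratio*
$$\Omega\!\left(\frac{\log m}{(1+\alpha)\log\log m}\right).$$

The instance has many weight levels, which contribute about equally to the optimum. A small fraction of the bids at each level contain one item of a heavier winning bundle. Some of these cannot be told apart from winning bids. Accepting many bids at one level therefore blocks the heavier levels until the next tick. The proof is in Appendix D.

## 5 Discussion and limitations

Our results concern information, and the policies take exponential time. They assume reliable signals. A fair coin between our policy and a signal-free policy preserves both guarantees up to a factor of two.

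For independent $\alpha$-power signals with constant $\alpha$, our bound is polynomial in $d$, and for $\alpha\le2$ it does not improve on $O(d)$. Whether one independent uniform signal per item gives a polylogarithmic ratio remains open. We also leave open whether unit weights admit a constant ratio, and what is achievable with exponentially many bids per bidder. Theorem 5 is proved only for synchronized signals.

## References

Anonymous. The secretary problem with a stochastic signal. Submission to ICLR 2027, 2026.

M. Babaioff, N. Immorlica, and R. Kleinberg. Matroids, secretary problems, and online mechanisms. In *SODA*, 2007.

H. Beyhaghi, T. Z. He, and C. Musco. Constrained online selection with predictions: Matroid secretary, knapsack, and matching. arXiv:2611.29952, 2026.

F. T. Bruss. A unified approach to a class of best choice problems with an unknown number of options. *Ann. Probab.*, 12(3):882–889, 1984.

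R. Cosson, J. Li, A. Lindermayr, and J. Schlöter. Online scheduling with a stochastic signal. arXiv:2607.17784, 2026.

P. Dütting, S. Lattanzi, R. Paes Leme, and S. Vassilvitskii. Secretaries with advice. *Math. Oper. Res.*, 49(2):856–879, 2024.

A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 27(3):642–669, 1956.

F. Eberle and A. Lindermayr. The secretary problem with a stochastic precursor. arXiv:2605.22653, 2026.

T. Kesselheim, K. Radke, A. Tönnis, and B. Vöcking. An optimal online algorithm for weighted bipartite matching and extensions to combinatorial auctions. In *ESA*, 2013.

R. Kleinberg and S. M. Weinberg. Matroid prophet inequalities. In *STOC*, 2012.

D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172, 1982.

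J. Marinkovic, J. A. Soto, and V. Verdugo. Online combinatorial assignment in independence systems. arXiv:2311.00890, 2023.

A. Rubinstein. Beyond matroids: Secretary problem and prophet inequality with general constraints. In *STOC*, 2016.

A. Rubinstein and S. Singla. Secretary, prophet, and stochastic probing via big-decisions-first. arXiv:2604.00437, 2026.

L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 56:229–237, 1981.

H. Zhang. Tight bounds for downward-closed prophet and secretary problems. arXiv:2611.16880, 2026.

## A Further related work

**Signals and advice.** Dütting et al. (2024) treat general stochastic advice for a single choice. Cosson et al. (2026) give each job a stochastic signal and improve the constant ratios of non-clairvoyant scheduling. Beyhaghi et al. (2026) study matroid, knapsack, and matching constraints with predictions.

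**Packing without advice.** Marinkovic et al. (2023) obtain ratio $d^{d/(d-1)}$ in polynomial time. They prove lower bounds $\Omega(d/\log d)$ and $\Omega(\sqrt m/\log m)$, using bidders with exponentially many bids. For downward-closed constraints on $n$ elements, Rubinstein (2016) obtains $O(\log n)$ for binary weights, and Rubinstein & Singla (2026) obtain it for arbitrary weights. See also Zhang (2026).

**Techniques.** Pairing sample arrivals with later arrivals, followed by a union bound over the policy's choices, comes from Rubinstein (2016). Lemma 7 adapts the Margulis–Russo formula (Russo, 1981) to bundles that disappear gradually. Confining an unknown solution to a small candidate family recalls the container method (Kleitman & Winston, 1982). Random weight classes are standard.

## B Omitted proofs from Section 2

**Lemma 6.** *Every $\Phi^i_j$ is monotone under inclusion.*

*Proof.* We use induction on $j$. Write $\Phi=\Phi^i_{j-1}$ and let $U\subseteq U'$. If $\Phi(U)<\Phi(U')$, integrality gives $\Phi^i_j(U)\le\Phi(U)+1\le\Phi^i_j(U')$. If $\Phi(U)=\Phi(U')$, then every bundle $e$ that is free at $U$ is also free at $U'$, because
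$$\Phi(U')\ge\Phi(U'\setminus e)\ge\Phi(U\setminus e)=\Phi(U)=\Phi(U').$$
An increment at $U$ therefore implies an increment at $U'$. □

The next lemma charges the removal of whole bundles to the decrease of a potential, although items signal one at a time.

**Lemma 7.** *Let $0<x\le b/2$. Let $(e_o)_{o\in Q}$ be disjoint bundles whose items have fixed multipliers $B_r\in[b,1]$, and let the times $T_o$ be independent and uniform on $(x,1]$. Let $C(\theta)$ be a deterministic set of other items that is nonincreasing in $\theta$. Define*
$$Z_o(\theta):=\{r\in e_o:B_rT_o\ge\theta\},\qquad V(\theta):=C(\theta)\cup\bigcup_{o\in Q}Z_o(\theta).$$
*Then every monotone nonnegative function $\Phi$ on item sets satisfies*
$$\int_x^{2x}\sum_{o\in Q}\mathbb E\big[\Phi(V(\theta)\cup e_o)-\Phi(V(\theta)\setminus e_o)\big]\,d\theta\le\Phi([m]).$$

*Proof.* Let $g$ be a monotone function on the subsets of $e_o$, and let $\theta\in[x,2x]$. The set $Z_o(\theta)$ is empty if $T_o<\theta$, and equals $e_o$ if $T_o\ge\theta/b$. Substituting $T_o=\theta y$ in the remaining range gives
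$$(1-x)\,\mathbb E[g(Z_o(\theta))]=(\theta-x)g(\emptyset)+\theta\int_1^{1/b}g(\{r\in e_o:B_ry\ge1\})\,dy+\Big(1-\frac\theta b\Big)g(e_o).$$
The integral does not depend on $\theta$ and is at most $(1/b-1)g(e_o)$. Hence
$$\frac{d}{d\theta}\mathbb E[g(Z_o(\theta))]\le\frac{g(\emptyset)-g(e_o)}{1-x}\le g(\emptyset)-g(e_o).\tag{2}$$

Let $F(\theta):=\mathbb E[\Phi(V(\theta))]$. The sets $Z_o(\theta)$ are independent, and their distributions are affine in $\theta$. Thus $F$ is a polynomial on each of the finitely many intervals where $C$ is constant. On such an interval, apply the product rule, and use (2) with $g(Z)=\Phi((V(\theta)\setminus e_o)\cup Z)$ while the other sets are held fixed. This shows that the integrand in the lemma is at most $-F'(\theta)$. Where $C$ changes, $F$ can only jump downward. The integral is therefore at most $F(x)-F(2x)\le\Phi([m])$. □

*Proof of Theorem 1.* Call the bidders other than winners *losers*. Their arrival times are independent of the winners' times and the signals. Let $N_i$ be the number of losers that arrive after block $i$ and have an eligible bid in $\mathcal P_i$. Let $G_i$ be the event that $N_{i'}\le n_{i'}$ for all $i'\in[i]$, with $G_0$ the sure event. Define
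$$\gamma_i:=\mathbb E\big[\mathbb 1_{G_{i-1}}\Phi^i_R([m])\big].$$
A good winner is *late* if it arrives after time $\frac12$. The items of a late winner signal after time $b/2$, so its bundle is contained in every $V_i$. The proof has five steps.

**Step 1: A large potential can be collected.** We show that $\mathcal A_i$ accepts at least
$$\gamma_i-\frac{aK}{16k}\tag{3}$$
bids in expectation.

Let $U_0$ be the set of items unused at the end. Only free bundles are accepted, so $\Phi^i_{j-1}(U_{j-1})=\Phi^i_{j-1}(U_j)$ for every $j$. Since $U_R=[m]$, exactly $\Phi^i_R([m])$ slots are active. Call an active slot a *miss* if nothing is accepted in it. We bound the number of misses.

Let *pair $j$* consist of training slot $j$ of block $i$ and selection slot $j$. Condition on the winners' times, the policy's randomness, and all arrivals before block $i$. This determines $\mathcal P_{i-1}$ and $G_{i-1}$; suppose that $G_{i-1}$ holds. Condition also on which pair, if any, contains each loser. A loser in a pair then chooses between its two slots by an independent fair coin. The function $\Phi^i_{j-1}$ depends only on the coins of pairs $1,\dots,j-1$.

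A *trajectory* is a sequence $(f_R,\dots,f_1)$ in which each $f_j$ is either empty or a bundle in $\mathcal P_{i-1}$ from an eligible bid in pair $j$. There are at most $M_{i-1}^R$ trajectories. For $i=1$, this holds because there are $2^m$ item sets. For $i\ge2$, the pairs contain at most $q(n_{i-1}+R)$ such bids in total, and the bound follows from the inequality of arithmetic and geometric means.

Fix a trajectory and let $U'_j:=[m]\setminus\bigcup_{j'>j}f_{j'}$. Let $\xi_j=1$ if pair $j$ contains at least $h_i$ losers with an eligible bid that is $(i,j)$-free at $U'_j$, and all such losers in the pair arrive in its training slot. Otherwise let $\xi_j=0$. Given the coins of pairs $1,\dots,j-1$, this set of losers is fixed, so $\xi_j=1$ with probability at most $2^{-h_i}$. Therefore $\mathbb E[2^{h_i\sum_j\xi_j}]\le2^R$. Summing over trajectories and applying Jensen's inequality gives
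$$\mathbb E\Big[\max_{\text{trajectories}}\sum_j\xi_j\Big]\le\frac{R(1+\log M_{i-1})}{h_i}.$$

Now consider the trajectory that $\mathcal A_i$ actually follows. At a miss, the training slot contains at least $2h_i$ bidders with a free eligible bid, and the selection slot contains none. So either $\xi_j=1$, or the training slot contains more than $h_i$ winners with eligible bids. The latter happens for at most $R/h_i$ slots. By (1), the expected number of misses is at most
$$\frac{3R\log M_{i-1}}{h_i}\le\frac{a\kappa R}{16k}\le\frac{aK}{16k}.$$
Averaging over the conditioning on $G_{i-1}$ proves (3).

**Step 2: A small potential gives a small filter.** We show that
$$\mathbb P[G_{i-1}\setminus G_i]\le\frac{2\gamma_i}{R}.\tag{4}$$

Condition on the winners' times, the policy's randomness, and all arrivals before training slot $j_i$ of block $i$. This determines $G_{i-1}$, $V_i$, and $\mathcal P_i$. Let $N'\ge N_i$ count the losers that have not yet arrived and have an eligible bid in $\mathcal P_i$. Each of them arrives in this slot independently with probability at least $p$.

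If $N'>n_i$, the number that do so is binomial with mean $\mu\ge8h_i$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu\le\frac12$. Otherwise it is at least $2h_i$, and the potential at $V_i$ increases in this slot. Consequently,
$$\mathbb P[G_{i-1}\setminus G_i]\le2\,\mathbb E\Big[\mathbb 1_{G_{i-1}}\big(\Phi^i_{j_i}(V_i)-\Phi^i_{j_i-1}(V_i)\big)\Big].$$
The uniform index $j_i$ is independent of $(G_{i-1},V_i,\Phi^i_0,\dots,\Phi^i_R)$. Averaging over it, the right-hand side telescopes to $\frac2R\mathbb E[\mathbb 1_{G_{i-1}}\Phi^i_R(V_i)]$. Lemma 6 now gives (4).

**Step 3: A small potential retains the winners.** Let $D_i$ count the late winners whose bundles lie in $\mathcal P_{i-1}\setminus\mathcal P_i$. We show that
$$\mathbb E[\mathbb 1_{G_{i-1}}D_i]\le\frac{\gamma_i}{a}.\tag{5}$$

For $i\in[k+1]$, let $Q_i$ be the set of good winners arriving after $x_i$. Let $\mathcal F_i$ record $Q_i$, the times of all bidders outside $Q_i$, all indices $j_1,\dots,j_k$, and $\theta_1,\dots,\theta_{i-1}$. Given $\mathcal F_i$, the times in $Q_i$ are independent and uniform on $(x_i,1]$, and $\theta_i$ is independent of them.

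No member of $Q_i$ arrives during training. Its items signal after $bx_i$, which for $i\ge2$ equals $2x_{i-1}$ and is at least every earlier reading time. Hence $\mathcal F_i$ determines $V_1,\dots,V_{i-1}$, the filter $\mathcal P_{i-1}$, and the event $G_{i-1}$. For $i\le k$, it also determines all functions $\Phi^i_j$.

Let $i\le k$ and $\Phi:=\Phi^i_{j_i-1}$. A winner counted by $D_i$ belongs to $Q_i$ and has $e_o\subseteq V_i$. Since its bundle is not free,
$$\Phi(V_i\cup e_o)-\Phi(V_i\setminus e_o)\ge1.$$
The density of $\theta_i$ is at most $1/(2a\ln2)\le1/a$. Apply Lemma 7 with $Q=Q_i$ and $x=x_i$, where $C(\theta)$ consists of the other items that have not signaled before $\theta$. It gives
$$\mathbb E[D_i\mid\mathcal F_i]\le\frac{\Phi([m])}{a}\le\frac{\Phi^i_R([m])}{a},$$
which proves (5).

**Step 4: Greedy succeeds if all potentials are small.** Suppose that $\gamma_i\le aK/(8k)$ for every $i$. On $G_k$, let $Y$ count the late winners with bundles in $\mathcal P_k$. Outside $G_k$, set $Y:=0$. Each good winner is late with probability at least $\frac12$. Using (4), (5), and $K\le R$,
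$$\mathbb E[Y]\ge\frac K2-K\sum_{i=1}^k\frac{2\gamma_i}{R}-\sum_{i=1}^k\frac{\gamma_i}{a}\ge\frac K2-\frac2a\sum_{i=1}^k\gamma_i\ge\frac K4.$$

Condition on $\mathcal F_{k+1}$ and suppose that $G_k$ holds. Let $\mathcal C$ contain the bundles in $\mathcal P_k$ from eligible bids of winners, or of losers arriving after block $k$. This family is now fixed, and it contains every bundle that $\mathcal A_0$ can accept. Its size is at most $q(R+n_k)\le RM_k$.

For $e\in\mathcal C$, let $s_e$ count the winners in $Q_{k+1}$ whose bundles meet $e$. We have $e\subseteq V_{k+1}$ only if none of them arrives before $2x_{k+1}$. This has probability at most $(1-x_{k+1})^{s_e}\le\exp(-as_e)$. Set
$$s:=\frac2a\ln\frac{16RM_k}{aK},\qquad H:=\sum_{e\in\mathcal C:\ s_e>s}s_e\,\mathbb 1\{e\subseteq V_{k+1}\}.$$
Since $u\exp(-au/2)\le2/a$ for all $u\ge0$,
$$\mathbb E[H\mid\mathcal F_{k+1}]\le RM_k\cdot\frac2a\exp(-as/2)=\frac K8.$$

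Every winner counted by $Y$ either has a bid accepted by $\mathcal A_0$, or its bundle meets an earlier accepted bundle. If $X$ bids are accepted, then $Y\le(s+1)X+H\mathbb 1_{G_k}$. Therefore
$$\mathbb E[X]\ge\frac{K}{8(s+1)}.\tag{6}$$

**Step 5: Parameters.** Let $A:=400qk^2/(a^2\kappa)$. By (1), $M_i\le A\log M_{i-1}$. We claim that $\log M_i\le2\log A+\log^{(i)}m$. This holds for $i=0$. Since $1+2\log A\le A$, induction gives
$$\log M_i\le\log A+\log\big((1+2\log A)\log^{(i-1)}m\big)\le2\log A+\log^{(i)}m.$$
Using $R/K\le1/\kappa$ and $k\le1/a$, we obtain
$$s=O\Big(\frac1a\Big(\log^{(k)}m+\log\frac{q}{a\kappa}\Big)\Big).$$

If some $\gamma_i$ exceeds $aK/(8k)$, then by (3) rule $\mathcal A_i$ accepts at least $aK/(16k)$ bids in expectation. Otherwise (6) applies to $\mathcal A_0$. Each rule is chosen with probability $1/(k+1)$, which proves the theorem. □

## C Omitted proofs from Section 3

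*Proof of Theorem 2.* With probability $\frac12$, run the classic secretary rule with threshold time $1/e$ on each bidder's heaviest bid, breaking ties randomly. It selects a heaviest bid with probability at least $1/e$ (Bruss, 1984). This gives ratio $O(1/a)$, which suffices in all three parts, if some bid has weight at least $a\,\mathrm{OPT}/32$. Assume from now on that no bid does.

**Estimating the optimum.** With the remaining probability, compute the optimal weight $\widehat W$ among the bidders arriving in $[0,a]$, and set $W:=2\widehat W/a$. If $W=0$, accept nothing.

The winning weight arriving in $[0,a]$ has mean $a\,\mathrm{OPT}$ and variance at most $a^2\mathrm{OPT}^2/32$. By Chebyshev's inequality, the event
$$\mathcal E:=\{\mathrm{OPT}\le W\le2\,\mathrm{OPT}/a\}$$
has probability at least $\frac78$. Let $W'$ be the weight of the winners that arrive after $a$ and have all multipliers at least $b$. Timeliness gives $\mathbb E[W']\ge(1-a)\mathrm{OPT}/2$. Since $W'\le\mathrm{OPT}$ and $a\le\frac1{32}$,
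$$\mathbb E\big[(W'-\mathrm{OPT}/6)\mathbb 1_{\mathcal E}\big]\ge\Big(\frac{31}{64}-\frac18-\frac16\Big)\mathrm{OPT}\ge\frac{\mathrm{OPT}}6.\tag{7}$$
Condition on the multipliers and the arrivals in $[0,a]$, and suppose that $\mathcal E$ holds. In each part, $\rho$ denotes the factor from Theorem 1.

**Part 1.** Run the filtering policy with all bids eligible, $R=\lceil W\rceil$, and $\kappa=a/18$. Then $\mathrm{OPT}\le R\le3\,\mathrm{OPT}/a$ and $K=W'$. If $W'\ge\mathrm{OPT}/6$, Theorem 1 applies. In either case, the conditional expected value is at least $(W'-\mathrm{OPT}/6)/\rho$. By (7), the ratio is $O(\rho)$. Substituting the value of $a$ gives the stated bound.

**Weight classes.** For the other parts, let $L:=\lceil\log(24m/a)\rceil$ and $\omega_c:=2^{-c}W$. Choose $c\in[L]$ uniformly, and make the bids with weight in $(\omega_c,2\omega_c]$ eligible. Let $K_c$ be the resulting number of good winners. Call class $c$ *large* if $K_c\omega_c\ge\mathrm{OPT}/(24L)$.

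There are at most $m$ winners, and $\omega_L\le\mathrm{OPT}/(12m)$. Thus winners outside all classes weigh at most $\mathrm{OPT}/12$ in total. So do the good winners in classes that are not large. It follows that
$$\sum_{c\text{ large}}K_c\omega_c\ge\tfrac12\big(W'-\mathrm{OPT}/6\big).$$
If Theorem 1 applies to every large class, then (7) gives ratio $O(L\rho)$.

**Part 2.** Take $k=2$, $R=2^c$, and $\kappa=a/(48L)$. As bidders are single-minded, at most $\mathrm{OPT}/\omega_c\le R$ winners have an eligible bid. A large class satisfies $K_c/R\ge\mathrm{OPT}/(24LW)\ge\kappa$. Hence Theorem 1 applies with $\rho=O_b(\log\log m)$, and $L=O_b(\log m)$.

**Part 3.** Take $k=1$, $R=m$, and $\kappa=1/m$. There are at most $R$ winners, and every large class has $K_c\ge1=\kappa R$. Here $\rho=O(b^{-2}\log(mq/b))$ and $L=O(\log(m/b))$. □

*Proof of Corollary 3.* For synchronized signals, use the policies above with $b=1$, but choose $\theta_i$ uniformly among the ticks in the $i$-th window. A tick at which no item signals can be located only if the clock is visible, so we first assume that it is and then remove the assumption.

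The $k+1$ windows have disjoint interiors and end by time $\frac12$. They all contain a tick with probability $(1-2^{-\alpha})^{k+1}$. Conditional on this event, the times $\theta_i$ are independent, have density $1/(\theta\ln2)$, and are independent of the arrivals. At a tick $\theta$, almost surely, an item of $e_o$ has signaled strictly before $\theta$ exactly when $T_o<\theta$. The arrivals and the sets $V_i$ therefore have the same joint distribution as under the multipliers $B_r=1$. The ratios increase by a factor of at most $(1-2^{-\alpha})^{-(k+1)}$.

Now suppose that only the signals are visible. In each window, let $\theta_i$ be the first time at which an item signals or the right endpoint of the window, each with probability $\frac12$. Use the endpoint if no item signals in the window. Items signaling at times fixed in advance are discussed below. Condition on every window containing exactly one tick, which has probability $(2^{-\alpha}\alpha\ln2)^{k+1}$. These ticks are again independent with density $1/(\theta\ln2)$. If items signal at the tick, the first choice gives the required set $V_i$. If none do, the endpoint gives the same set as the tick. Thus, on the independent event that all $k+1$ coins select the first choice, the analysis above applies.

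If unallocated items signal at times fixed in advance, the visible-clock policy applies unchanged; this is the setting in which we allow such signals in the synchronized model. In all cases the loss is $2^{O_\alpha(k)}$. Taking $k=\log^*m$, $k=2$, and $k=1$ gives the three bounds.

For independent signals, a union bound gives $\mathbb P[\min_{r\in e_o}B_r<b]\le db^\alpha$. They are therefore $b$-timely for $b=(2d)^{-1/\alpha}$. If $\alpha\ge\log(2d)$, then $b\ge\frac12$. If $\alpha\ge1$, we may take $d\le m$, so $1/b\le2m$, and Part 3 of Theorem 2 gives the last bound. □

## D Omitted proofs from Section 4

*Proof of Theorem 5.* For an integer $L\ge2$, we construct a random instance with $2^{O(L\log L)}$ items and $\mathrm{OPT}\ge L-\frac12$. We show that every policy collects $O(1+\alpha)$ in expectation, even if it knows the entire clock. Taking $L$ as large as possible and adding unused items proves the theorem.

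**The instance.** Let $\sigma:=L^9$ and $\Gamma:=4\sigma L$. Level $\ell\in[L]$ has $N_\ell:=\Gamma^{L+1-\ell}$ *units* and weight $w_\ell:=1/N_\ell$. A unit at level $h$ has its own *core* of items. The core consists of one spare item and, for each $\ell<h$, exactly $\sigma$ items called *$\ell$-sockets*. The total number of $\ell$-sockets is
$$\sigma\sum_{h>\ell}N_h\le\frac{2\sigma N_\ell}{\Gamma}=\frac{N_\ell}{2L}.$$

For each $\ell$, add fresh items so that these and the $\ell$-sockets number $N_\ell$ in total. Assign them to the level-$\ell$ units by an independent uniform bijection. The item assigned to a unit is its *tail*. A unit is *genuine* if its tail is fresh, and *false* otherwise.

Every level-$\ell$ unit has a *main bidder*, which requests its core and tail with weight $w_\ell$. Every false unit also has a *shadow bidder*, which requests its core with weight $w_\ell/L$. Finally, rename all items by a uniform permutation. There are at most $2\Gamma^L(\sigma L+2)=2^{O(L\log L)}$ items.

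**The optimum.** Call the main bidder of a genuine unit, or the shadow of a false unit, the unit's *owner*. The owners form a packing of weight at least $L-\frac12$. We claim that it is the unique optimum.

Suppose that a packing contains a false main bidder, whose tail lies in the core of a level-$h$ unit $u$. Then it contains no bidder of $u$. The main bidders with tails in this core have total weight at most $\sigma\sum_{\ell<h}w_\ell\le w_h/(2L)$. Replacing them by the owner of $u$ is feasible and increases the weight. An optimum thus contains no false main bidder, and the claim follows.

**Accounting.** All bidders of false units together weigh at most $1$. The genuine main bidders arriving before time $1/L$ have expected total weight at most $1$. It remains to bound the accepted weight of the other genuine main bidders.

The ticks divide $(0,1]$ into *periods*. Let $D$ count the periods meeting $[1/L,1]$, so that $\mathbb E[D]\le1+\alpha\ln L$. Level $\ell$ is *saturated at time $t$* if the policy has accepted at least $N_\ell/L^2$ genuine level-$\ell$ main bidders in the current period, strictly before $t$. Note that $N_\ell/L^2$ is an integer. An acceptance at level $h$ and time $t\ge1/L$ falls into at least one of three cases.

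*Case 1: Level $h$ is not saturated.* These acceptances contribute at most $1/L^2$ per level and period. Their total is at most $D/L$.

*Case 2: Level $h$ is the lowest saturated level.* Let $E_h\subseteq[1/L,1]$ be the set of times at which this holds. The sets $E_h$ are disjoint. Each is a union of at most $D$ intervals, because within a period the lowest saturated level can only decrease.

Let $\Delta_h$ be the supremum, over intervals, of the fraction of level-$h$ main bidders arriving in the interval minus its length. The contribution of this case is at most $\sum_h(|E_h|+D\Delta_h)$. The empirical distribution function of $N$ independent uniform variables deviates from the true one by more than $u$ with probability $O(\exp(-2Nu^2))$ (Dvoretzky et al., 1956). Hence $\mathbb E[\Delta_h]=O(N_h^{-1/2})=O(L^{-5})$. Since $\Delta_h$ and $D$ are independent, the expected contribution is $O(1+\alpha)$.

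*Case 3: Some level $\ell<h$ is saturated.* Fix $\ell<h$ and a level-$h$ unit $u$. Condition on the clock, on all bijections except that of level $\ell$, and on the arrival time $t$ of the main bidder of $u$. Suppose that $u$ is genuine and that $t$ lies in the period with endpoints $x<y$. We show that
$$\mathbb P[\text{the main bidder of }u\text{ is accepted and }\ell\text{ is saturated at }t]\le\exp\big(-L^7(y-t)^2\big).\tag{8}$$

Give every level-$\ell$ unit an independent uniform shadow time, which is unused if the unit is genuine. Its *label* is the pair of its tail and its shadow time. Call the unit *hidden* if its tail is in the core of $u$, its main bidder arrives in $(x,y)$, and its shadow arrives in $(t,y)$. The number $Z$ of hidden units is binomial with parameters $\sigma$ and $(y-x)(y-t)$.

Let $\mathcal U$ consist of the hidden units and the genuine level-$\ell$ units whose main bidders arrive in $(x,y)$. Permuting labels within $\mathcal U$ does not change $\mathcal U$. Condition further on $\mathcal U$, its set of labels, and all other randomness except the renaming and the assignment of these labels to $\mathcal U$. This assignment is uniform, so the hidden units form a uniform $Z$-subset of $\mathcal U$.

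Under every assignment, the following facts hold.

- All core items and tails of units in $\mathcal U$ signal at time $x$.
- No shadow of a unit in $\mathcal U$ arrives before $t$.
- Before $t$, the tail of a unit in $\mathcal U$ appears in no bid other than that unit's main bid. This uses that $u$ has no shadow.

Changing the assignment therefore changes the observations before $t$ only by a permutation of these tails. Because of the uniform renaming, the observations are independent of the assignment. So is the set $\mathcal X\subseteq\mathcal U$ of units whose main bidders are accepted before $t$.

If $\ell$ is saturated at $t$, then $|\mathcal X|\ge|\mathcal U|/L^2$. If the main bidder of $u$ is accepted, then $\mathcal X$ contains no hidden unit. Both hold with conditional probability at most $(1-L^{-2})^Z$. Averaging over $Z$ gives at most $\exp(-\sigma(y-x)(y-t)/L^2)$, which proves (8).

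When $y-t\ge L^{-3}$, the bound in (8) is at most $\exp(-L)$. After time $1/L$ the clock has intensity at most $\alpha L$, so
$$\mathbb P[t\ge1/L\text{ and }y-t<L^{-3}]\le L^{-3}+\alpha L^{-2}.$$
The main bidders of each level have total weight $1$. Summing over the pairs $\ell<h$, the expected contribution of Case 3 is at most $L^2\exp(-L)+1+\alpha$.

Each case thus contributes $O(1+\alpha)$ in expectation, while every instance has $\mathrm{OPT}\ge L-\frac12$. Some instance in the support therefore forces ratio $\Omega(L/(1+\alpha))$. □
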